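\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}

\title{The Price of Quasi-Convexity: Optimal Approximation\\
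in Stochastic Quasi-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single quasi-convex function can be minimized efficiently by following the direction of its gradient. Learning problems ask for more: they ask to minimize an \emph{expectation} of quasi-convex losses. The known analysis of Stochastic Normalized Gradient Descent (SNGD) assumes that averaging preserves a form of quasi-convexity.

In this paper we drop this assumption and determine, up to universal constants, how well the general problem can be approximated. The benchmark is the best point of the unit ball in $\reals^d$, with each loss charged at its worst value within distance $\gamma$ of that point. For every budget $T$ above a fixed polynomial, the optimal approximation ratio with $T$ gradient queries is
\[
\Theta\left(1+\min\left\{\frac{1}{\gamma\sqrt{\log T}},\ \frac{d}{\log T}\right\}\right).
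\]
The upper bounds need no Lipschitz or smoothness assumption, and the lower bound is unconditional. As a consequence, in high dimension a problem with optimal value $\nu$ can be solved in polynomial time to value $O(\nu^{1/2})$ for Lipschitz losses and $O(\nu^{2/3})$ for smooth losses. Neither exponent can be improved.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Stochastic Gradient Descent owes its guarantees to a closure property: an average of convex losses is convex. Many natural losses are only quasi-convex. Examples are the zero-one loss of a halfspace, the squared error of a neuron with a monotone activation, every clipped convex loss, and the indicator that a convex constraint is violated. Each of them is easy to minimize on its own. Their averages are not quasi-convex, and may have exponentially many local minima \citep{AHW96}.

\citet{HLS15} initiated the study of stochastic quasi-convex optimization. They proved that SNGD reaches a global minimum if the minibatch averages are strictly locally quasi-convex. They suggested that the general case, in which only the individual losses are quasi-convex, may be hard, and they set the goal of locating the border between hard and tractable non-convex problems.

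In this paper we locate this border for gradient-based methods. We assume only that each loss is quasi-convex and takes values in $[0,1]$. No method can find a minimum that is attained at one isolated point, so we compete with $\OPT_\gamma$, the least expected loss of a point whose every loss is evaluated in the worst case over a ball of radius $\gamma$. For halfspaces this is the usual margin error. For locally Lipschitz or locally smooth losses it leads to guarantees in terms of the ordinary optimum.

Our contributions:
\begin{itemize}
\item We show that SNGD, with each step weighted by the observed loss, attains the value $O(1/\gamma)\cdot\OPT_\gamma+\eps$ after $1/(\gamma^2\eps)$ steps. It uses one sample per step and needs no assumption on the average.

\item We introduce Filtered SNGD, which alternates passes of SNGD with the removal of losses by a random hyperplane. With $T$ queries its ratio is $1+O(1/(\gamma\sqrt{\log T}))$ in any dimension. A sampling method gives the ratio $1+O(d/\log T)$.

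\item We prove that the better of these two ratios is optimal up to a constant factor, for all $d$ and $\gamma$ and all $T$ above a fixed polynomial. The lower bound holds for smooth and strictly quasi-convex losses, and it relies on no complexity assumption.

\item We deduce the minimax risk for Lipschitz and for smooth losses. We also obtain a polynomial-time \emph{proper} agnostic learner for $\gamma$-margin halfspaces with ratio $O(1/(\gamma\sqrt{\log(1/\gamma)}))$. We know of no earlier polynomial-time proper learner with ratio $o(1/\gamma)$.
\end{itemize}

\subsection{Related Work}

Normalized gradient descent for one quasi-convex function was analyzed by \citet{Nesterov84} and \citet{Kiwiel01}. The stochastic version is due to \citet{HLS15}. Our Lemma~\ref{lem:explore} is the basic inequality of these analyses.

The best studied sum of quasi-convex losses is the error of a halfspace. With margin $\gamma$, the Perceptron has ratio $O(1/\gamma)$. \citet{LS11} and \citet{BS12} obtained the ratio $O(1/(\gamma\sqrt{\log(1/\gamma)}))$ with improper learners. These do not return a halfspace, and so do not solve the optimization problem. \citet{DLS14} showed that kernel methods cannot do much better. The closest work to ours is that of \citet{DKM19}. Their proper learner attains ratio $\alpha$ in time $\poly(d)\cdot(1/\eps)^{\tilde O(1/(\alpha\gamma)^2)}$, a bound that is polynomial in $1/\eps$ only for $\alpha=\Omega(1/\gamma)$. For $\alpha\ge2$ we obtain time $\poly(d,1/\gamma,1/\eps)\cdot e^{O(1/(\alpha\gamma)^2)}$, and we do so for arbitrary quasi-convex losses. \citet{DKM19} also give conditional lower bounds, including hardness of the ratio $(1/\gamma)^{c}$, for some $c>0$, under the Sliding Scale Conjecture. Without a margin, the sampling argument of \citet{KL93} gives halfspaces a ratio of about $d$, and \citet{ABSS97} proved conditional hardness of the ratio $2^{\log^{1-\delta}d}$.

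For generalized linear and single-index models with arbitrary labels, \citet{GGKS23} obtain an error that scales with the square root of the optimum. Constant ratios are known under distributional assumptions, for instance for monotone activations with Gaussian inputs \citep{ZWDD25,WZDD25} and for halfspaces with log-concave inputs \citep{Zheng26}. We make no such assumptions.

Several of our ideas have precedents. \citet{LS11} use the fact that a random direction correlates with the target with non-negligible probability. \citet{DKM19} use the fact that few outliers can mislead an average only if they stand out in some direction. Our filter combines these two facts, and applies them to cuts that depend on the trajectory of the algorithm. The sampling method combines the argument of \citet{KL93} with the bound of \citet{CC05} for random convex programs. Our lower bound hides a random subset behind a symmetric instance, as is done for submodular functions by \citet{SF11}.

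\section{Definitions and Notations}

We write $\|\cdot\|$ for the Euclidean norm, $\B(\x,r)$ for the closed ball of radius $r$ around $\x$, and $\Pi$ for the projection onto $\B=\B(0,1)$. Logarithms are natural, $[n]=\{1,\ldots,n\}$, and $s_+=\max\{s,0\}$. A function is \emph{$\beta$-smooth} if its gradient is $\beta$-Lipschitz. We assume measurability throughout, and running times count arithmetic operations.

\begin{definition}\textbf{(Quasi-Convex Loss)}\label{def:loss}
A \emph{quasi-convex loss} is a function $\psi:\reals^d\to[0,1]$ whose sublevel sets $\{\psi\le s\}$ are closed and convex. It comes with a \emph{direction oracle} $g_\psi$, which assigns to every $\x$ a unit vector such that
\[
\psi(\y)<\psi(\x)\quad\Longrightarrow\quad\inner{g_\psi(\x),\y-\x}\le0~.
\]
\end{definition}

A differentiable quasi-convex function is \emph{strictly quasi-convex} if its gradient vanishes only at global minima. For such a loss we take $g_\psi=\nabla\psi/\|\nabla\psi\|$, and a fixed unit vector at the minima.

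Let $\D$ be an unknown distribution over quasi-convex losses. The objective is
\[
f(\x)=\E_{\psi\sim\D}[\psi(\x)]~.
\]
An algorithm may draw independent losses from $\D$. A \emph{query} names a loss $\psi$ drawn so far and a point $\x$, and returns $\psi(\x)$ and $g_\psi(\x)$. The same loss may be queried many times. The algorithm may be randomized, and its output $\bar\x$ may be any point of $\reals^d$.

\section{The Robust Optimum}
\label{sec:robust}

\begin{definition}\textbf{(Robust Optimum)}
For $\gamma\in(0,1]$ let $\psi^\gamma(\x)=\sup_{\y\in\B(\x,\gamma)}\psi(\y)$, and
\[
\OPT_\gamma=\inf_{\x\in\B}\ \E_{\psi\sim\D}[\psi^\gamma(\x)]~.
\]
The \emph{optimal ratio} $\alpha(T,d,\gamma,\eps)$ is the infimum of all $\alpha$ for which some algorithm with at most $T$ queries guarantees $\E f(\bar\x)\le\alpha\cdot\OPT_\gamma+\eps$ for every $\D$ on $\reals^d$.
\end{definition}

The next lemma says that a loss directs us toward $\x^*$ whenever we do worse on it than $\x^*$ does robustly.

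\begin{lemma}\label{lem:explore}
If $\psi(\x)>\psi^\gamma(\x^*)$, then $\inner{g_\psi(\x),\x-\x^*}\ge\gamma$.
\end{lemma}
\begin{proof}
The point $\y=\x^*+\gamma g_\psi(\x)$ satisfies $\psi(\y)<\psi(\x)$. Apply Definition~\ref{def:loss}.
\end{proof}

\subsection{Locally-Lipschitz/Smooth Losses}

Regularity near the optimum turns the robust benchmark into the ordinary one. Plateaus and cliffs elsewhere play no role.

\begin{lemma}\label{lem:shift}
Suppose that on $\B(\x^*,\gamma)$ the loss $\psi$ is $1$-Lipschitz (case $p=1$) or $1$-smooth (case $p=2$). Then $\tilde\psi=(\psi-\gamma^p)_+$ is a quasi-convex loss with the same direction oracle, and
\[
\psi\le\tilde\psi+\gamma^p,\qquad\tilde\psi^\gamma(\x^*)\le2\psi(\x^*)~.
\]
\end{lemma}
\begin{proof}
Only the last inequality needs proof. Let $\|\mathbf h\|\le\gamma$. If $p=1$, then $\psi(\x^*+\mathbf h)\le\psi(\x^*)+\gamma$. If $p=2$, then $\psi(\x^*+\mathbf h)+\psi(\x^*-\mathbf h)\le2\psi(\x^*)+\gamma^2$, and $\psi(\x^*-\mathbf h)\ge0$.
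\end{proof}

\subsection{Generalized Linear Models and the $\gamma$-margin Perceptron}
\label{sec:examples}

Let $\phi:\reals\to[0,1]$ be continuous and non-decreasing. For every example $(\ba,y)\in\B\times[0,1]$, the loss $\psi(\w)=(y-\phi(\inner{\w,\ba}))^2$ is quasi-convex. Its direction oracle is $\pm\ba/\|\ba\|$, according to the sign of $\phi(\inner{\w,\ba})-y$. Our setting therefore contains regression with generalized linear models and \emph{arbitrary} labels.

For classification, let $(\ba,y)\in\B\times\{\pm1\}$ and $\psi(\w)=\ind{y\inner{\w,\ba}<\gamma/2}$, with direction oracle $-y\ba/\|\ba\|$. (If $\ba=0$ the loss is constant, and any direction will do.) Then $f(\w)$ bounds the classification error of $\w$ from above, and
\begin{equation}\label{eq:margin}
\OPT_{\gamma/2}\le\mathrm{err}_\gamma:=\inf_{\w\in\B}\Pr[y\inner{\w,\ba}<\gamma]~.
\end{equation}
More generally, $\psi$ may be the indicator that a random convex constraint is violated.

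\section{SNGD for General Quasi-Convex Losses}
\label{sec:sngd}

\begin{algorithm}[h]
\caption{Loss-Weighted SNGD}
\label{alg:sngd}
\begin{algorithmic}
\STATE \textbf{Input}: \#Iterations $T$, radius $\gamma$. Set $\x_1=0$.
\FOR{$t=1\ldots T$}
\STATE Sample $\psi_t\sim\D$, and update $\x_{t+1}=\Pi\big(\x_t-\gamma\,\psi_t(\x_t)\,g_{\psi_t}(\x_t)\big)$.
\ENDFOR
\STATE \textbf{Return:} $\bar\x$ chosen uniformly from $\x_1,\ldots,\x_T$
\end{algorithmic}
\end{algorithm}

We begin with a simple method, Algorithm~\ref{alg:sngd}. It ignores the length of the gradient and uses the value of the loss in its place. The analysis follows that of the Perceptron.

\begin{theorem}\label{thm:sngd}
For every $\D$, Algorithm~\ref{alg:sngd} satisfies
\[
\E f(\bar\x)\le\frac6\gamma\,\OPT_\gamma+\frac1{\gamma^2T}~.
\]
\end{theorem}
\begin{proof}
Fix $\x^*\in\B$, and write $\ell_t=\psi_t(\x_t)$, $\ell_t^*=\psi_t^\gamma(\x^*)$ and $g_t=g_{\psi_t}(\x_t)$. We claim that
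\[
\ell_t\inner{g_t,\x_t-\x^*}\ge\gamma\ell_t-3\ell_t^*~.
\]
If $\ell_t>\ell_t^*$, this follows from Lemma~\ref{lem:explore}. Otherwise the left side is at least $-2\ell_t\ge\gamma\ell_t-3\ell_t^*$. Since $\ell_t^2\le\ell_t$, we get
\[
\|\x_{t+1}-\x^*\|^2\le\|\x_t-\x^*\|^2-\gamma^2\ell_t+6\gamma\ell_t^*~.
\]
Summing gives $\sum_t\ell_t\le(6/\gamma)\sum_t\ell_t^*+1/\gamma^2$. Take expectations and divide by $T$.
\end{proof}

\begin{remark}
Suppose that $\min_\B f\le\nu\le1$ and that the losses are as in Lemma~\ref{lem:shift}, with $\gamma=\nu^{1/(p+1)}$. On the losses $\tilde\psi$, Algorithm~\ref{alg:sngd} reaches $\E f(\bar\x)\le13\,\nu^{p/(p+1)}+1/(\gamma^2T)$. Corollary~\ref{cor:risk} shows that in high dimension no polynomial number of queries improves this exponent.
\end{remark}

\section{Filtered SNGD and the Optimal Ratio}
\label{sec:main}

Here we show how additional queries improve on Theorem~\ref{thm:sngd}, and that no further improvement is possible.

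\paragraph{The random constraint setup:}
A \emph{constraint} is a pair $c=(\psi,s)$, where $\psi\sim\D$ and $s$ is uniform in $[0,1]$ and independent of $\psi$. Put $K_c=\{\psi\le s\}$ and $g_c=g_\psi$. Then
\[
f(\x)=\Pr_c[\x\notin K_c]~.
\]
For the analysis fix any $\x^*\in\B$. Call $c$ \emph{sound} if $\B(\x^*,\gamma)\subseteq K_c$, and let
\[
q=\Pr_c[c\text{ is unsound}]=\E[\psi^\gamma(\x^*)]~.
\]
Our algorithms know neither $\x^*$ nor $q$, so every bound in terms of $q$ also holds with $\OPT_\gamma$ in its place. By Lemma~\ref{lem:explore},
\begin{equation}\label{eq:sound}
c\text{ is sound and }\x\notin K_c\quad\Longrightarrow\quad\inner{g_c(\x),\x-\x^*}\ge\gamma~.
\end{equation}

Filtered SNGD appears in Algorithm~\ref{alg:filter}. It maintains a set $A$ of active constraints. After a pass with iterates $\x_1,\ldots,\x_N$, it associates with every constraint its \emph{average cut},
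\begin{equation}\label{eq:cut}
\bu(c)=\frac1{2N}\sum_{t=1}^N\ind{\x_t\notin K_c}\,\big(g_c(\x_t),\,-\inner{g_c(\x_t),\x_t}\big)\in\reals^{d+1}~.
\end{equation}
It then removes the constraints whose average cut lies beyond a random hyperplane.

\begin{algorithm}[t]
\caption{Filtered SNGD}
\label{alg:filter}
\begin{algorithmic}
\STATE \textbf{Input}: integers $k,N\ge1$. Let $A$ be the set of all constraints.
\FOR{pass $=1\ldots4k+1$}
\STATE Set $\x_1=0$.
\FOR{$t=1\ldots N$}
\STATE Sample a constraint $c_t$, and update
\[
\x_{t+1}=\Pi\Big(\x_t-N^{-1/2}\,\ind{c_t\in A,\ \x_t\notin K_{c_t}}\,g_{c_t}(\x_t)\Big)
\]
\ENDFOR
\STATE Sample $\bv\sim\mathcal N(0,I_{d+1})$, and $j\in\{0,1,2,\ldots\}$ with probability $2^{-j-1}$.
\STATE Filter: $A\leftarrow\{c\in A:\inner{\bv,\bu(c)}<2\sqrt{j+1}\}$, with $\bu$ as in \eqref{eq:cut}.
\ENDFOR
\STATE \textbf{Return:} the list of the points $\x_1,\ldots,\x_N$ of all passes
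\end{algorithmic}
\end{algorithm}

The set $A$ is stored implicitly. To test whether a new constraint is active, we query its loss at the iterates of the earlier passes. One run thus makes at most $((4k+1)N)^2$ queries, with $O(d)$ operations per query. We repeat the algorithm independently, and select the best listed point on a fresh sample.

\subsection{Main Results}

Our main theorem determines the optimal ratio.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that for all $d\ge1$, $\gamma\in(0,1]$, $\eps\in(0,1/32]$ and $T\ge(\gamma\eps)^{-C}$,
\[
\alpha(T,d,\gamma,\eps)=\Theta\left(1+\min\left\{\frac1{\gamma\sqrt{\log T}},\ \frac d{\log T}\right\}\right),
\]
with universal implied constants. The upper bound is attained in time $T\cdot\poly(d)$. The lower bound holds for smooth, strictly quasi-convex losses.
\end{theorem}

Theorem~\ref{thm:main} follows from the next three results by taking $k$ proportional to $\log T$. The details are in Appendix~\ref{app:main}.

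\begin{theorem}\label{thm:filter}
For every integer $k\ge1$ and every $\eps\in(0,1/2]$, repeated Filtered SNGD makes $e^{65k}\,\poly(1/\gamma,1/\eps)$ queries and guarantees
\[
\E f(\bar\x)\le\Big(1+\frac{325}{\gamma\sqrt k}\Big)\OPT_\gamma+\eps~.
\]
\end{theorem}

\begin{theorem}\label{thm:lowdim}
For every integer $k\ge1$ and every $\eps\in(0,1/2]$, there is an algorithm that makes $e^{2k}\,\poly(d,1/\eps,\log(2/\gamma))$ queries and guarantees
\[
\E f(\bar\x)\le\Big(1+\frac{2d}k\Big)\OPT_\gamma+\eps~.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $k,n,T$ be positive integers such that $n$ is even,
\[
k\le n\le\min\Big\{d,\ \frac{\sqrt k}{16\gamma}\Big\},\qquad\text{and}\qquad2n(T+1)\le e^{k/8}~.
\]
For every algorithm with at most $T$ queries there is a distribution over $n+1$ losses with
\[
\OPT_\gamma\le\frac k{2n}\qquad\text{and}\qquad\E f(\bar\x)\ge\frac1{16}~.
\]
Each loss is strictly quasi-convex, $(1/\gamma)$-Lipschitz and $(2/\gamma^2)$-smooth.
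\end{theorem}

We next state the consequence for the ordinary optimum. Let $R_p(T,d,\nu)$ be the minimax value of $\E f(\bar\x)$ with $T$ queries, over all distributions with $\min_\B f\le\nu$ whose losses are $1$-Lipschitz ($p=1$) or $1$-smooth ($p=2$).

\begin{corollary}\label{cor:risk}
There is a universal constant $C'$ such that for $p\in\{1,2\}$, $d\ge1$, $\nu\in(0,1]$ and $T\ge(2/\nu)^{C'}$,
\[
R_p(T,d,\nu)=\Theta\left(\nu+\min\left\{\Big(\frac\nu{\sqrt{\log T}}\Big)^{p/(p+1)},\ \frac{d\,\nu}{\log T}\right\}\right).
\]
\end{corollary}

The proof is in Appendix~\ref{app:risk}. The next corollary is immediate from Theorem~\ref{thm:filter} and Equation~\eqref{eq:margin}.

\begin{corollary}\label{cor:halfspaces}
For every distribution on $\B\times\{\pm1\}$ and every integer $k\ge1$, one can find a halfspace of expected error at most $(1+650/(\gamma\sqrt k))\,\mathrm{err}_\gamma+\eps$ in time $e^{65k}\,\poly(d,1/\gamma,1/\eps)$. For $k=\lceil\log(2/\gamma)\rceil$ the running time is polynomial.
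\end{corollary}

We now prove Theorem~\ref{thm:filter}. The idea is as follows. If a pass fails to make progress, the push of the sound constraints toward $\x^*$ must be cancelled by the unsound ones. These are few, so their average cuts must miss $\x^*$ by a wide distance, of order $1/\sqrt k$ or more. With probability $e^{-O(k)}$ a Gaussian vector is tilted toward $\x^*$ enough to detect such cuts. This probability does not depend on how rare the unsound constraints are. The cuts change from pass to pass, so we charge the improbability of each lucky filter, and the damage that it does, to the unsound mass that it removes.

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Run Algorithm~\ref{alg:filter} with $N=\lceil81/(\gamma\eps)^2\rceil$, and define
\[
\Delta=\frac q{\gamma\sqrt k}+\eps,\qquad Q=\gamma\sqrt k\,\Delta\ge q,\qquad\z=\frac{(\x^*,1)}{\|(\x^*,1)\|},\qquad\tau_i=\frac{2^i}{\sqrt k}\quad(i\ge0)~.
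\]
Consider a pass with active set $A$ and iterates $\x_1,\ldots,\x_N$. For a constraint $c$ let
\[
\rho(c)=\frac1N\sum_{t=1}^N\ind{\x_t\notin K_c},\qquad a(c)=\inner{\bu(c),\z}~.
\]
Each summand in \eqref{eq:cut} has norm at most $\sqrt2$, and $2\|(\x^*,1)\|\le3$. Together with \eqref{eq:sound} this gives
\begin{equation}\label{eq:basic}
\|\bu(c)\|\le\rho(c)\le1\ \text{ for all }c,\qquad a(c)\le-\frac\gamma3\rho(c)\ \text{ for sound }c~.
\end{equation}
In the following quantities $c$ is a fresh constraint, and $A$ and the iterates are held fixed:
\[
V=\E_c\big[\rho(c)\,\ind{c\in A,\ c\text{ sound}}\big],\qquad m_i=\frac1Q\Pr_c[c\in A,\ a(c)\ge\tau_i],\qquad\lambda=\max_{i\ge0}3^im_i~.
\]
By \eqref{eq:basic}, $m_i$ counts only unsound constraints, and $m_i=0$ when $4^i>k$. Call the pass \emph{accurate} if $V\le(4+9\lambda)\Delta$. We use two lemmas, which are proved in Section~\ref{sec:remaining}.

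\begin{lemma}\label{lem:pass}
Conditioned on everything that precedes it, a pass is accurate with probability at least $3/4$.
\end{lemma}

\begin{lemma}\label{lem:filter}
Fix an accurate pass with $\lambda>1$. Let $i$ attain the maximum defining $\lambda$, and let $m=m_i$. Then $m>1/k$. With probability at least $\frac43e^{-16km}$, the filter that follows the pass removes unsound constraints of total probability at least $mQ/4$, and sound constraints of total probability at most $78m\Delta$.
\end{lemma}

Call a pass \emph{final} if it is accurate and $\lambda\le1$. At the start of a pass define the potential
\[
U=\frac1Q\Pr_c[c\in A,\ c\text{ unsound}]~.
\]
We prove the following claim by induction on the integer $r\ge0$.

\smallskip
\noindent\emph{If $U\le r/(4k)$, then with probability at least $\frac34e^{-64kU}$ one of the next $r+1$ passes is final, and the sound constraints removed from now until that pass have total probability at most $312\,U\Delta$.}
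\smallskip

By Lemma~\ref{lem:pass} it suffices to condition on an accurate pass, and to show that the event then has probability at least $e^{-64kU}$. If $\lambda\le1$, the pass is final and we are done. Otherwise $U\ge m>1/k$, so $r\ge1$. With probability at least $\frac43e^{-16km}$ the filter acts as in Lemma~\ref{lem:filter}. The new potential then satisfies $U'\le U-m/4\le(r-1)/(4k)$. By the induction hypothesis, the probability of the event is at least
\[
\tfrac43e^{-16km}\cdot\tfrac34e^{-64k(U-m/4)}=e^{-64kU},
\]
since the sound mass removed is at most $78m\Delta+312(U-m/4)\Delta=312\,U\Delta$. This proves the claim.

Initially $U=q/Q\le1$, so the claim applies with $r=4k$. In the final pass that it provides, $V\le13\Delta$. Every constraint is unsound, or sound and removed, or sound and active. Hence
\[
\frac1N\sum_{t=1}^Nf(\x_t)=\E_c[\rho(c)]\le q+312\Delta+13\Delta~.
\]
So with probability at least $\frac34e^{-64k}$ the returned list contains a point with $f\le q+325\Delta$. Repetition and validation (Lemma~\ref{lem:validate} in Appendix~\ref{app:validate}) give
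\[
\E f(\bar\x)\le q+325\Delta+4\eps=\Big(1+\frac{325}{\gamma\sqrt k}\Big)q+329\eps,
\]
using $e^{64k}\,\poly(k,1/\gamma,1/\eps)$ queries. Replacing $\eps$ by $\eps/329$ completes the proof.
\end{proof}

\subsection{Remaining Proofs}
\label{sec:remaining}

\subsubsection{Proof of Lemma~\ref{lem:pass}}
\begin{proof}
Let $Z_t=\ind{c_t\in A,\ \x_t\notin K_{c_t}}\inner{g_{c_t}(\x_t),\x_t-\x^*}$, so that $|Z_t|\le2$. The update rule gives
\[
\|\x_{t+1}-\x^*\|^2\le\|\x_t-\x^*\|^2-\frac{2Z_t}{\sqrt N}+\frac1N,
\]
and therefore $\sum_tZ_t\le\sqrt N$. Let $\bar Z_t$ be the expectation of $Z_t$ given all that precedes the draw of $c_t$. The sum $\sum_t(\bar Z_t-Z_t)$ has mean zero and variance at most $4N$. By Chebyshev's inequality, $\sum_t\bar Z_t\le5\sqrt N$ with probability at least $3/4$. Assume that this holds.

Given $A$, the variable $\bar Z_t$ is a function of $\x_t$ alone. By \eqref{eq:cut},
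\[
\sum_t\bar Z_t=-2N\,\|(\x^*,1)\|\cdot\E_c\big[a(c)\ind{c\in A}\big]~.
\]
Thus $\E_c[a(c)\ind{c\in A}]\ge-3/\sqrt N$. By \eqref{eq:basic}, the sound constraints contribute at most $-\gamma V/3$ to this expectation. It follows that
\[
V\le\frac3\gamma\,\E_c\big[a(c)_+\ind{c\in A}\big]+\frac9{\gamma\sqrt N}~.
\]
The last term is at most $\eps\le\Delta$. For the first term we use the pointwise bound
\[
a(c)_+\le\tau_0\,\ind{c\text{ unsound}}+\sum_{i\ge0}\tau_i\,\ind{a(c)\ge\tau_i}~.
\]
It holds because the right side equals $\tau_{i+1}$ when $\tau_i\le a(c)<\tau_{i+1}$, and equals $\tau_0$ when $0<a(c)<\tau_0$. Since $q\le Q$, $\tau_0Q/\gamma=\Delta$ and $m_i\le3^{-i}\lambda$,
\[
V\le3\Delta\Big(1+\sum_{i\ge0}2^im_i\Big)+\Delta\le(4+9\lambda)\Delta~.\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:filter}}
\begin{proof}
Since $m>0$ we have $4^i\le k$. Since $3^im=\lambda>1$ and the pass is accurate,
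\begin{equation}\label{eq:scale}
m>3^{-i}\ge1/k,\qquad V\le13\lambda\Delta=13\cdot3^im\Delta~.
\end{equation}
Let $\theta=2\sqrt{i+1}$ and $b=\theta/\tau_i$. Write $\bv=\xi\z+\bv^\perp$, where $\xi\sim\mathcal N(0,1)$ is independent of $\bv^\perp$. Condition on the event
\[
\mathcal E=\{j=i\ \text{ and }\ \xi\ge b\}~.
\]
For every $c$ we have $\inner{\bv,\bu(c)}=\xi a(c)+\inner{\bv^\perp,\bu(c)}$. The last term is a centered Gaussian of variance at most $\rho(c)^2$, and it is independent of $\mathcal E$.

\paragraph{Unsound constraints.}
If $a(c)\ge\tau_i$, then $\xi a(c)\ge\theta$, so $c$ is removed with probability at least $1/2$. Let $X$ be the total probability of the active constraints with $a(c)\ge\tau_i$ that are removed. Then $0\le X\le mQ$ and $\E[X\mid\mathcal E]\ge mQ/2$. Hence $\Pr[X\ge mQ/4\mid\mathcal E]\ge1/3$.

\paragraph{Sound constraints.}
If $c$ is sound, then $\xi a(c)\le0$. If $\rho(c)=0$, it is not removed. Otherwise it is removed with probability at most
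\[
\exp\Big(-\frac{\theta^2}{2\rho(c)^2}\Big)\le e^{-2i}\,e^{-2/\rho(c)^2}\le3^{-i}\rho(c)~.
\]
Let $Y$ be the total probability of the active sound constraints that are removed. By \eqref{eq:scale}, $\E[Y\mid\mathcal E]\le3^{-i}V\le13m\Delta$. Markov's inequality gives $\Pr[Y>78m\Delta\mid\mathcal E]\le1/6$.

\paragraph{The probability of success.}
Given $\mathcal E$, both conclusions hold with probability at least $1/3-1/6=1/6$. Moreover,
\[
\Pr[\xi\ge b]\ge\frac{e^{-(b+1)^2/2}}{\sqrt{2\pi}}\ge e^{-b^2-2}~.
\]
So both conclusions hold with probability at least
\[
\tfrac16\,2^{-i-1}e^{-b^2-2}\ge\tfrac43\,e^{-(b^2+i+5)}~.
\]
We have $b^2=4(i+1)k/4^i$, and $i+5\le5(i+1)k/4^i$ because $4^i\le k$. Using $3^{-i}<m$ and $\max_{i\ge0}(i+1)(3/4)^i=27/16$ over the integers,
\[
b^2+i+5\le\frac{9(i+1)k}{4^i}\le9(i+1)\Big(\frac34\Big)^ikm\le16km~.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lowdim}}
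\begin{proof}
We may assume $q<1$. For a constraint $c$ define the closed convex set
\[
K_c'=\big\{\x:\ \x\pm\tfrac\gamma2\mathbf e_i\in K_c\text{ for all }i\in[d]\big\}~.
\]
It has three properties.
\begin{enumerate}
\item If $c$ is sound, then $\B(\x^*,\gamma/2)\subseteq K_c'$.
\item If $\x\in K_c'$, then by convexity $\B(\x,\delta)\subseteq K_c$, where $\delta=\gamma/(2\sqrt d)$.
\item A separation oracle for $K_c'$ costs $2d$ queries. Indeed, suppose that $\x+\mathbf h\notin K_c$ for some $\mathbf h=\pm\frac\gamma2\mathbf e_i$. Then $\inner{g_c(\x+\mathbf h),\y-\x}\le0$ for all $\y\in K_c'$.
\end{enumerate}

We use the standard guarantee of the ellipsoid method \citep[Theorem~2.4]{Bubeck15}, with bisection when $d=1$. Let $\mathcal X\subseteq\B(0,2)$ be a closed convex set that contains a ball of radius $r$. Then $O(d^2\log(16/(r\delta^2)))$ calls to a separation oracle find $\x\in\mathcal X$ with $\|\x\|^2\le\min_{\y\in\mathcal X}\|\y\|^2+\delta^2$.

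One trial of the algorithm picks $m$ uniformly from $\{0,\ldots,\lceil d/\eps\rceil\}$ and draws $c_1,\ldots,c_m$. It runs the ellipsoid method on $\mathcal X=\B(0,2)\cap\bigcap_lK'_{c_l}$ for the number of steps that corresponds to $r=\gamma/2$. It returns the result $\x$, or $0$ if no feasible point was found.

Suppose that $c_1,\ldots,c_m$ are all sound. Let $\y$ be the point of least norm in $\bigcap_lK'_{c_l}$. Then $\|\y\|\le1$, and the optimality of $\y$ gives $\|\x-\y\|^2\le\|\x\|^2-\|\y\|^2\le\delta^2$. By the second property,
\begin{equation}\label{eq:lowdim}
f(\x)\le q+(1-q)\Pr_c[\y\notin K_c'\mid c\text{ sound}]~.
\end{equation}

We claim that the last probability has expectation at most $d/(m+1)$. Take $m+1$ independent sound constraints, and let $\y_0$ be the point of least norm in the intersection of their sets $K'$. These sets and the open ball $\{\|\cdot\|<\|\y_0\|\}$ have no common point. By Helly's theorem the same holds for a subfamily of size at most $d+1$. This subfamily includes the ball, since all the other sets contain $\x^*$. So at most $d$ constraints already determine $\y_0$, and deleting any other constraint leaves the point of least norm unchanged. Hence at most $d$ of the $m+1$ sets exclude the point of least norm of the other $m$. The claim follows by symmetry.

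Now consider $m=\min\{\lfloor k(1-q)/q\rfloor,\lceil d/\eps\rceil\}$, where the first term is infinite if $q=0$. All $m$ constraints are sound with probability $(1-q)^m\ge e^{-mq/(1-q)}\ge e^{-k}$. Given this event, Markov's inequality and \eqref{eq:lowdim} show that with probability at least $1/2$,
\[
f(\x)\le q+\frac{2d(1-q)}{m+1}\le q+\frac{2dq}k+2\eps~.
\]
A trial therefore succeeds with probability at least $e^{-k}/(2\lceil d/\eps\rceil+2)$. Apply Lemma~\ref{lem:validate}, and replace $\eps$ by $\eps/6$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{lem:dummy}}
\label{sec:lowerproof}
\makeatletter\protected@edef\@currentlabel{\ref{thm:lower}}\makeatother\label{lem:dummy}
The construction has $n$ known losses, which ask for a sparse point. One more loss appears to ask for a dense point, but it makes an exception for a hidden sparse one.

\begin{proof}
\textbf{The losses.} For a nonempty closed convex set $K$, with projection $P_K$, let
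\[
\psi_K(\x)=\frac{\dist(\x,K)^2}{\gamma^2+\dist(\x,K)^2},\qquad\text{so that}\qquad\nabla\psi_K(\x)=\frac{2\gamma^2\,\w}{(\gamma^2+\|\w\|^2)^2},\quad\w=\x-P_K\x~.
\]
This loss is an increasing function of a convex function, and its gradient vanishes only on $K$. So it is strictly quasi-convex. The gradient has norm at most $1/\gamma$. As a function of $\w$, it has a symmetric Jacobian with eigenvalues $\frac2{\gamma^2}\cdot\frac1{(1+u)^2}$ and $\frac2{\gamma^2}\cdot\frac{1-3u}{(1+u)^3}$, where $u=\|\w\|^2/\gamma^2$. Both are at most $2/\gamma^2$ in absolute value. Since $\x\mapsto\x-P_K\x$ is $1$-Lipschitz, $\psi_K$ is $(2/\gamma^2)$-smooth. The answer to a query at $\x$ depends on $K$ only through $P_K\x$.

For $I\subset[n]$ with $|I|=n/2$, and for $S\subseteq[n]$ with $|S|=k$, define
\[
H_I=\Big\{\x:\sum_{i\in I}x_i\ge\frac{\sqrt k}8\Big\},\qquad K_0=\bigcap_IH_I,\qquad K_S=\bigcap_{I:\,|I\cap S|\ge k/4}H_I~.
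\]
Let $\psi_i$ be the loss of the halfspace $\{\x:x_i\le\gamma\}$. The distribution $\D_S$ gives probability $1/2$ to $\psi_{K_S}$ and probability $1/(2n)$ to each of $\psi_1,\ldots,\psi_n$. The reference distribution $\D_0$ uses $K_0$ in place of $K_S$. Denote their objectives by $f_S$ and $f_0$. We use $\gamma n\le\sqrt k/16$ throughout.

\paragraph{Every $\D_S$ has a small robust optimum.}
Let $\x^*$ be the indicator vector of $S$ divided by $\sqrt k$, and let $\y\in\B(\x^*,\gamma)$. If $|I\cap S|\ge k/4$, then
\[
\sum_{i\in I}y_i\ge\frac{\sqrt k}4-\gamma\sqrt{n/2}\ge\frac{\sqrt k}8~.
\]
So $\psi_{K_S}(\y)=0$. Also $\psi_i(\y)=0$ for $i\notin S$. Hence $\OPT_\gamma\le k/(2n)$.

\paragraph{The reference objective is large everywhere.}
Let $\x\in\reals^d$. Suppose that at least $n/2$ of $x_1,\ldots,x_n$ are at least $2\gamma$. Each of them has $\psi_i(\x)\ge1/2$, so $f_0(\x)\ge1/8$. Otherwise some $I$ has $\sum_{i\in I}x_i\le\gamma n\le\sqrt k/16$. In this case
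\[
\dist(\x,K_0)\ge\dist(\x,H_I)\ge\frac{\sqrt k/16}{\sqrt{n/2}}\ge\gamma,
\]
and $f_0(\x)\ge1/4$. Thus $f_0\ge1/8$ on all of $\reals^d$.

\paragraph{A fixed query rarely reveals $S$.}
Fix $\x$, let $\y=P_{K_0}\x$, and let $S$ be uniformly random. The vector $\x-\y$ is a non-negative combination of outward normals of halfspaces $H_I$ that are tight at $\y$. These normals lie in $\reals^n$, so by Carath\'eodory's theorem at most $n$ of them suffice. Fix such a choice, independently of $S$.

Suppose that every chosen $I$ has $|I\cap S|\ge k/4$. Then $\y\in K_0\subseteq K_S$, and $\x-\y$ lies in the normal cone of $K_S$ at $\y$. This means that $P_{K_S}\x=\y$. For a fixed $I$, Hoeffding's inequality for sampling without replacement \citep{Hoeffding63} gives $\Pr[|I\cap S|<k/4]\le e^{-2k(1/4)^2}=e^{-k/8}$. Therefore
\[
\Pr_S[P_{K_S}\x\ne P_{K_0}\x]\le ne^{-k/8}~.
\]

\paragraph{Conclusion.}
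Fix the internal randomness of the algorithm and the sequence of indices of the sampled losses. Both are independent of $S$. The run on $\D_0$ then determines at most $T$ query points and an output $\bar\x$. With probability at least $1-(T+1)ne^{-k/8}\ge1/2$ over $S$, the two projections agree at all of these points. On this event, by induction on the queries, the run on $\D_S$ is identical to the run on $\D_0$, and $f_S(\bar\x)=f_0(\bar\x)\ge1/8$. Averaging over all the randomness, some $S$ has $\E f_S(\bar\x)\ge1/16$.
\end{proof}

\begin{remark}
The proof is unchanged if each query also reveals the index of the loss and the projection $P_K\x$. This projection determines the projection of $\x$ onto every sublevel set of $\psi_K$. So Theorem~\ref{thm:lower} also applies to methods that project onto sublevel sets of individual losses.
\end{remark}

\section{Discussion}

We have determined the approximability of stochastic quasi-convex optimization in the first-order model, with no assumption on the average of the losses. A one-sample variant of SNGD is optimal in high dimension up to a factor of $\sqrt{\log T}$, and random filtering recovers this factor. Beyond that point progress is expensive. In high dimension, improving the ratio $1/\gamma$ by a large factor $\kappa$ that is small compared to $1/\gamma$ takes $e^{\Theta(\kappa^2)}$ queries, up to polynomial factors. We made no attempt to optimize the constants, and Algorithm~\ref{alg:filter} is not meant to be practical as it stands.

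Three questions remain open. First, our lower bound concerns algorithms that query the losses and return a point. It does not restrict improper learners of halfspaces. Second, the hard objective $f_S$ is not itself quasi-convex, and we do not know the optimal ratio when both the losses and their average are. Third, Filtered SNGD queries each loss at many points. We do not know whether the factor $\sqrt{\log T}$ can be gained with one query per sample.

\begin{thebibliography}{99}

\bibitem[Arora et~al.(1997)]{ABSS97}
S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk.
The hardness of approximate optima in lattices, codes, and systems of linear equations.
\emph{Journal of Computer and System Sciences}, 54(2), 1997.

\bibitem[Auer et~al.(1996)]{AHW96}
P.~Auer, M.~Herbster, and M.~K. Warmuth.
Exponentially many local minima for single neurons.
In \emph{Advances in Neural Information Processing Systems}, 1996.

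\bibitem[Birnbaum and Shalev-Shwartz(2012)]{BS12}
A.~Birnbaum and S.~Shalev-Shwartz.
Learning halfspaces with the zero-one loss: time-accuracy tradeoffs.
In \emph{Advances in Neural Information Processing Systems}, 2012.

\bibitem[Bubeck(2015)]{Bubeck15}
S.~Bubeck.
Convex optimization: algorithms and complexity.
\emph{Foundations and Trends in Machine Learning}, 8(3--4), 2015.

\bibitem[Calafiore and Campi(2005)]{CC05}
G.~Calafiore and M.~C. Campi.
Uncertain convex programs: randomized solutions and confidence levels.
\emph{Mathematical Programming}, 102(1), 2005.

\bibitem[Daniely et~al.(2014)]{DLS14}
A.~Daniely, N.~Linial, and S.~Shalev-Shwartz.
The complexity of learning halfspaces using generalized linear methods.
In \emph{Conference on Learning Theory}, 2014. arXiv:1211.0616.

\bibitem[Diakonikolas et~al.(2019)]{DKM19}
I.~Diakonikolas, D.~M. Kane, and P.~Manurangsi.
Nearly tight bounds for robust proper learning of halfspaces with a margin.
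In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1908.11335.

\bibitem[Gollakota et~al.(2023)]{GGKS23}
A.~Gollakota, P.~Gopalan, A.~R. Klivans, and K.~Stavropoulos.
Agnostically learning single-index models using omnipredictors.
arXiv:2306.10615, 2023.

\bibitem[Hazan et~al.(2015)]{HLS15}
E.~Hazan, K.~Y. Levy, and S.~Shalev-Shwartz.
Beyond convexity: stochastic quasi-convex optimization.
In \emph{Advances in Neural Information Processing Systems}, 2015. arXiv:1507.02030.

\bibitem[Hoeffding(1963)]{Hoeffding63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301), 1963.

\bibitem[Kearns and Li(1993)]{KL93}
M.~Kearns and M.~Li.
Learning in the presence of malicious errors.
\emph{SIAM Journal on Computing}, 22(4), 1993.

\bibitem[Kiwiel(2001)]{Kiwiel01}
K.~C. Kiwiel.
Convergence and efficiency of subgradient methods for quasiconvex minimization.
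\emph{Mathematical Programming}, 90(1), 2001.

\bibitem[Long and Servedio(2011)]{LS11}
P.~M. Long and R.~A. Servedio.
Learning large-margin halfspaces with more malicious noise.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Nesterov(1984)]{Nesterov84}
Y.~E. Nesterov.
Minimization methods for nonsmooth convex and quasiconvex functions.
\emph{Matekon}, 29, 1984.

\bibitem[Svitkina and Fleischer(2011)]{SF11}
Z.~Svitkina and L.~Fleischer.
Submodular approximation: sampling-based algorithms and lower bounds.
\emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem[Wang et~al.(2025)]{WZDD25}
P.~Wang, N.~Zarifis, I.~Diakonikolas, and J.~Diakonikolas.
Robustly learning monotone single-index models.
arXiv:2508.04670, 2025.

\bibitem[Zarifis et~al.(2025)]{ZWDD25}
N.~Zarifis, P.~Wang, I.~Diakonikolas, and J.~Diakonikolas.
Robustly learning monotone generalized linear models via data augmentation.
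In \emph{Conference on Learning Theory}, 2025. arXiv:2502.08611.

\bibitem[Zheng(2026)]{Zheng26}
Z.~Zheng.
Proper agnostic learning of affine halfspaces under log-concave marginals.
arXiv:2611.04344, 2026.

\end{thebibliography}

\newpage
\appendix

\section{Repetition and Validation}
\label{app:validate}

\begin{lemma}\label{lem:validate}
Let $\eps\in(0,1/2]$. Suppose that a procedure makes at most $n$ queries and returns at most $n$ points, and that with probability at least $\pi$ one of them has $f\le b$. Let $M=\lceil\log(1/\eps)/\pi\rceil$. Then $O(nM\eps^{-2}\log(2nM/\eps))$ queries suffice to find $\bar\x$ with $\E f(\bar\x)\le b+4\eps$.
\end{lemma}
\begin{proof}
Run the procedure $M$ times independently. Except with probability $(1-\pi)^M\le\eps$, some returned point has $f\le b$. Estimate $f$ at each of the at most $nM$ points by averaging $\lceil\eps^{-2}\log(2nM/\eps)\rceil$ fresh losses, and output the point with the least estimate. By Hoeffding's inequality and a union bound, all estimates are within $\eps$ of the true values, except with probability $\eps$. Outside the two exceptional events $f(\bar\x)\le b+2\eps$. Since $f\le1$ always, the lemma follows.
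\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Since $1/(\gamma\eps)\ge32$, a large enough $C$ makes any given polynomial in $1/\gamma$, $1/\eps$ and $\log T$ smaller than $\sqrt T$.

\paragraph{Upper bound.}
Let $k=\lfloor(\log T)/130\rfloor$, which is at least $1$ for large $C$. Then $e^{65k}\le\sqrt T$, so Theorem~\ref{thm:filter} gives the ratio $1+O(1/(\gamma\sqrt{\log T}))$ with at most $T$ queries. The term $d/\log T$ is the smaller one only if $d\le\sqrt{\log T}/\gamma$. In that case the algorithm of Theorem~\ref{thm:lowdim} also makes at most $T$ queries, and its ratio is $1+O(d/\log T)$. Both algorithms spend $\poly(d)$ operations per query or ellipsoid step.

\paragraph{Lower bound.}
The constant loss $\psi\equiv1$ shows that $\alpha\ge1-\eps$. Let
\[
k=\lceil24\log T\rceil,\qquad n_0=\min\Big\{d,\ \frac{\sqrt k}{16\gamma}\Big\},
\]
and let $n$ be the largest even integer that is at most $n_0$. It remains to show that $\alpha=\Omega(n_0/k)$. If $n<k$, then $n_0\le2k$ and there is nothing to prove. Otherwise $n\ge n_0/2$. Since $n\le T$, we have $2n(T+1)\le T^3\le e^{k/8}$. Theorem~\ref{thm:lower} gives
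\[
\alpha\cdot\frac k{2n}+\eps\ge\frac1{16},
\]
and so $\alpha\ge n/(16k)\ge n_0/(32k)$.
\end{proof}

\section{Proof of Corollary~\ref{cor:risk}}
\label{app:risk}
\begin{proof}
\textbf{Upper bound.} Let $\gamma\in[\nu,1]$ and $\eps=\nu/32$. For large $C'$ we have $T\ge(\gamma\eps)^{-C}$. By Lemma~\ref{lem:shift}, the losses $\tilde\psi$ have robust optimum at most $2\nu$. Applying Theorem~\ref{thm:main} to them gives
\[
\E f(\bar\x)\le\gamma^p+O\left(\nu+\nu\min\Big\{\frac1{\gamma\sqrt{\log T}},\ \frac d{\log T}\Big\}\right).
\]
The choice $\gamma=\nu^{1/p}$ gives $O(\nu+d\nu/\log T)$. The choice $\gamma=\max\{\nu^{1/p},(\nu/\sqrt{\log T})^{1/(p+1)}\}$ gives $O(\nu+(\nu/\sqrt{\log T})^{p/(p+1)})$. Both bounds use the regularity of the losses only within distance $\gamma$ of a minimizer.

\paragraph{Lower bound.}
The constant loss $\psi\equiv\nu$ shows that $R_p\ge\nu$. Let
\[
k=\lceil24\log T\rceil,\qquad\gamma=\Big(\frac\nu{\sqrt k}\Big)^{1/(p+1)},\qquad\mu=\min\Big\{\frac{d\nu}k,\ \frac{\gamma^p}{16}\Big\}~.
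\]
It remains to show that $R_p=\Omega(\mu)$. The choice of $\gamma$ gives $\min\{d,\sqrt k/(16\gamma)\}=k\mu/\nu$. Let $n$ be the largest even integer that is at most this number. If $n<k$, then $\mu\le2\nu$ and we are done.

Otherwise Theorem~\ref{thm:lower} applies, because $n\le k/\nu\le T$. Multiply its losses by $\sigma=\nu n/k$, which lies in $[\mu/2,\mu]$. Since $\sigma\le\gamma^p/16$, the new losses take values in $[0,1]$, and they are $1$-Lipschitz if $p=1$ and $1$-smooth if $p=2$. Their optimum over $\B$ is at most $\sigma k/(2n)\le\nu$. Scaling by a known factor gives the algorithm no information, so $R_p\ge\sigma/16\ge\mu/32$.
\end{proof}

\end{document}
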